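# A Short Proof of the Finite Approximation Theorem for Bayes-Adaptive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive POMDP stores Dirichlet counts in its hidden state, and so has infinitely many states. Ross, Chaib-draa and Pineau showed that an explicit finite POMDP reproduces the value of every conditional plan to within $\epsilon/(1-\gamma)$. We give a short, self-contained proof, for the same finite model and with the same constants. The proof compares count vectors by their means and their learning rates. The resulting pseudometric satisfies a one-step inequality, and a single induction then bounds both the effect of changing the counts and the effect of truncating them. The same induction shows that the error of the finite model is below $2\epsilon$ for every discount factor.

## 1 Introduction

An agent that knows neither its state nor its dynamics must learn both while it acts. The Bayes-Adaptive POMDP (BAPOMDP) of Ross, Chaib-draa and Pineau [1], which extends the Bayes-Adaptive MDP [2], turns this into a planning problem by adding experience counts to the state. These counts grow without bound. The main result of [1], Theorem 4.3, says that they can be capped at an explicit level with little change in value. It rests on a sensitivity bound (Theorem 4.1) and a covering statement (Theorem 4.2).

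The proof in [1] unfolds a recurrence over all possible future count increments. It estimates the effect of an arbitrary increment, and sums these estimates by splitting the discount factor and maximizing $x\gamma^{x/2}$. A second recurrence then handles truncation. Altogether it uses nine lemmas and two corollaries. The result reappears in the journal version [3] and the survey [4], and we know of no proof that takes a different route.

In this paper we prove all three theorems while looking only one step ahead. There are three ingredients: (1) an inequality for adding a single count, (2) one induction on the plan, and (3) rounding a vector to integers. The new element is the pseudometric in (1). Its weights already account for all future learning, so there are no multi-step increments to estimate or sum. Its triangle inequality absorbs truncation, so no second recurrence is needed.

The other ideas have precedents. The induction is a simulation-lemma argument [5], and controlling values and aggregation error through a one-step metric inequality is the principle behind bisimulation metrics [6]. That one observation moves a Dirichlet mean by $O(1/n)$ is standard; see, for example, [7]. Our proofs contain simple variants of the estimates in Lemmas 6.3 and 6.4 of [1], and our rounding modifies the one used there. Everything we use is proved below.

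## 2 POMDP

A POMDP [8] has finite sets $S$, $A$ and $Z$ of states, actions and observations. Taking action $a$ in state $s$ earns $R(s,a)$, and leads to state $s'$ and observation $z$ with probability $T^{sas'}O^{s'az}$. Rewards are discounted by $\gamma\in(0,1)$. We assume $\|R\|_\infty>0$, as the constants of [1] require.

A *plan* of depth $0$ does nothing. A plan $\pi$ of depth $t\ge1$ consists of a first action and, for each $z\in Z$, a plan $\pi_z$ of depth $t-1$. The expected discounted return of a plan, as a function of the initial state, is its *$\alpha$-vector*.

## 3 Bayes-Adaptive POMDP

This section recalls the model of [1], in which $T$ and $O$ are unknown.

### 3.1 The BAPOMDP Model

A *row* is a nonzero vector $x$ of nonnegative integers. Its *total* is $|x|=\sum_jx_j$ and its *mean* is $\bar x=x/|x|$. A BAPOMDP state $\sigma=(s,\phi,\psi)$ consists of a *physical state* $s\in S$, a transition row in $\mathbb N^S$ for each state-action pair, and an observation row in $\mathbb N^Z$ for each state-action pair. We denote these rows by $\phi^a_s$ and $\psi^a_{s'}$, the entries of their means by $T_\phi^{sas'}$ and $O_\psi^{s'az}$, and the set of all BAPOMDP states by $S'$.

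Taking action $a$ in $\sigma$ produces the outcome $(s',z)$ with probability
$$p_\sigma(s',z)=T_\phi^{sas'}O_\psi^{s'az}.$$
The corresponding *successor* $\sigma^+$ has physical state $s'$. Its counts are those of $\sigma$, with $1$ added to entry $s'$ of $\phi^a_s$ and to entry $z$ of $\psi^a_{s'}$. We call these two rows *the rows of the triple* $i=(s,a,s')$. The action and outcome are left implicit in the notation.

### 3.2 Values in Finite Horizons

A *projection* is any map $P:S'\to X$, with $X\subseteq S'$, that preserves the physical state. Applying $P$ after each step gives a model with state space $X$. Its $\alpha$-vectors are $0$ at depth $0$, and for a plan $\pi$ with first action $a$ they satisfy
$$\alpha^P_\pi(\sigma)=R(s,a)+\gamma\sum_{s',z}p_\sigma(s',z)\,\alpha^P_{\pi_z}\big(P(\sigma^+)\big).\tag{1}$$
The BAPOMDP itself is the case where $P$ is the identity, and we then write $\alpha_\pi$. The set $\Gamma_t$ of [1] consists of the $\alpha_\pi$ with $\pi$ of depth $t$. All these functions are bounded in absolute value by $\|R\|_\infty/(1-\gamma)$.

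## 4 Approximating the BAPOMDP

We first state the three theorems of [1], under their original numbers, and then sharpen the last one.

### 4.1 Approximate Finite Model

With $e$ denoting Euler's number, put
$$L=\frac{\gamma\|R\|_\infty}{(1-\gamma)^2},\qquad c=\frac{4}{\ln(\gamma^{-e})}=\frac{4}{e\ln(1/\gamma)}.$$
For rows $x,y$ of the same length, put
$$u(x,y)=\|\bar x-\bar y\|_1,\qquad w(x,y)=\frac{\|x-y\|_1}{(|x|+1)(|y|+1)}.$$
Given states $\sigma,\sigma'$ with counts $(\phi,\psi)$ and $(\phi',\psi')$, a subscript $i=(s,a,s')$ means summation over the two rows of $i$. For example,
$$u_i(\sigma,\sigma')=u(\phi^a_s,\phi'^a_s)+u(\psi^a_{s'},\psi'^a_{s'}).$$

**Definition 4.1.** *For states with the same physical state, let*
$$d(\sigma,\sigma')=2L\max_i\big[u_i(\sigma,\sigma')+c\,w_i(\sigma,\sigma')\big].$$

This is exactly the upper bound in Theorem 4.1 of [1]. We obtain it with an extra factor $e/4<0.68$.

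**Theorem 4.1.** *If $\sigma,\sigma'\in S'$ have the same physical state, then $|\alpha_\pi(\sigma)-\alpha_\pi(\sigma')|\le\frac e4\,d(\sigma,\sigma')$ for every plan $\pi$.*

*Proof.* See the appendix. This is the case of Lemma A.2 in which nothing is truncated. □

Now fix $\epsilon>0$ and let $\epsilon'=\epsilon/(8L)$. The *cap* for a row with $k$ entries is
$$N_k=\max\left(\frac{k(1+\epsilon')}{\epsilon'},\ \frac{c}{\epsilon'}-1\right).$$
The constant $\epsilon''$ of [1] equals $\epsilon'/c$, so $N_{|S|}$ and $N_{|Z|}$ are the thresholds $N^\epsilon_S$ and $N^\epsilon_Z$ of that paper.

**Definition 4.2.** *Let $\tilde S_\epsilon$ be the finite set of states in which no row total exceeds its cap. Let $\mathcal P_\epsilon(\sigma)$ minimize $d(\sigma,\cdot)$ among the states of $\tilde S_\epsilon$ having the physical state of $\sigma$, with ties broken arbitrarily.*

This is the projection of [1]. There, pairs with different physical states are given a distance larger than $8L(1+c)$. Such pairs never attain the minimum, because $u\le2$ and $w\le1$. The finite BAPOMDP is the model (1) with $P=\mathcal P_\epsilon$, and we write $\tilde\alpha_\pi$ for its $\alpha$-vectors.

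**Theorem 4.2.** *For every $\sigma\in S'$ there is a $\sigma'\in\tilde S_\epsilon$ with the same physical state such that $|\alpha_\pi(\sigma)-\alpha_\pi(\sigma')|<\epsilon$ for every plan $\pi$.*

*Proof.* See the appendix. One can take $\sigma'=\mathcal P_\epsilon(\sigma)$. □

**Theorem 4.3.** *For every $\sigma\in S'$ and every plan $\pi$,*
$$|\tilde\alpha_\pi(\mathcal P_\epsilon(\sigma))-\alpha_\pi(\sigma)|<\frac{\epsilon}{1-\gamma}.$$

*Proof.* See the appendix. This is Lemma A.2 with $P=\mathcal P_\epsilon$. □

### 4.2 A Sharper Bound

Theorem 4.3 allows an error of $\epsilon$ at every projection. After the first projection, however, a row can overflow by only one count, which costs much less. This gives the following addition to the results of [1].

**Theorem 4.4.** *For every $\sigma\in S'$ and every plan $\pi$, $\ |\tilde\alpha_\pi(\mathcal P_\epsilon(\sigma))-\alpha_\pi(\sigma)|<2\epsilon$.*

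*Proof.* See the appendix. We apply Lemma A.2 with a better estimate of the error per step. □

The optimal $t$-step value of a belief is a maximum, over plans, of averages of $\alpha$-vectors. Both error bounds therefore carry over to optimal values, when the belief is mapped to the finite model by $\mathcal P_\epsilon$.

## 5 Conclusion

Two count vectors have similar values when they make similar predictions and revise them at similar rates. Weighting these two discrepancies correctly reduces the finite approximation theorem to a one-step inequality, one induction and a rounding. It also shows that the original finite model has error $O(\epsilon)$, without the factor $1/(1-\gamma)$.

## Appendix: Theorems and Proofs

We first define the pseudometric. Each lemma is then placed before the theorems that use it.

A new observation enters the mean of a row $x$ with weight $1/(|x|+1)$, which we call its *learning rate*. Define
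$$v(x,y)=\left|\frac1{|x|+1}-\frac1{|y|+1}\right|=\frac{\big||x|-|y|\big|}{(|x|+1)(|y|+1)},$$
$$\rho(\sigma,\sigma')=L\max_i\left[u_i(\sigma,\sigma')+\frac{2\gamma}{1-\gamma}\,v_i(\sigma,\sigma')\right].$$
Both $u$ and $v$ satisfy the triangle inequality, so $\rho$ does too. Also $v\le w$, and $\ln(1/\gamma)\le1/\gamma-1$ gives $\frac{\gamma}{1-\gamma}\le\frac e4c$. Hence
$$\rho\le\tfrac e4\,d.\tag{2}$$

**Lemma A.1.** *Let $\sigma,\sigma'$ have physical state $s$. Let $\sigma^+,\sigma'^+$ be their successors under the same action $a$ and outcome $(s',z)$, and let $i=(s,a,s')$. Then*
$$(1-\gamma)L\,u_i(\sigma,\sigma')+\gamma\,\rho(\sigma^+,\sigma'^+)\le\rho(\sigma,\sigma').$$

*Proof.* Add the same unit vector $\delta$ to rows $x,y$ with learning rates $h,h'$. The new means differ by
$$\big[(1-h)\bar x+h\delta\big]-\big[(1-h')\bar y+h'\delta\big]=(1-h)(\bar x-\bar y)+(h-h')(\delta-\bar y).$$
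So $u$ increases by at most $2v(x,y)$. Meanwhile $v$ does not increase, since its numerator is unchanged and its denominator grows.

Only the rows of $i$ change. Writing $\rho,u_i,v_i$ for the values at $(\sigma,\sigma')$, we get $\rho(\sigma^+,\sigma'^+)\le\rho+2Lv_i$. The left side of the claim is therefore at most
$$\gamma\rho+(1-\gamma)L\left[u_i+\frac{2\gamma}{1-\gamma}v_i\right]\le\rho.\qquad\square$$

**Lemma A.2.** *Let $P:S'\to X$ be a projection, and let $\eta\ge0$ satisfy $\rho(\tau,P(\tau))\le\eta$ for every successor $\tau$ of a state in $X$. If $\sigma\in S'$ and $\sigma'\in X$ have the same physical state, then for every plan $\pi$,*
$$|\alpha_\pi(\sigma)-\alpha^P_\pi(\sigma')|\le\rho(\sigma,\sigma')+\frac{\gamma\eta}{1-\gamma}.$$

*Proof.* We use induction on the depth of $\pi$. At depth $0$ the left side is $0$. Otherwise, let $s$ be the common physical state and $a$ the first action. Let $p=p_\sigma$ and $p'=p_{\sigma'}$, and let $\mathbb E$ denote expectation over $(s',z)\sim p'$. As functions of this outcome, set
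$$i=(s,a,s'),\qquad f=\alpha_{\pi_z}(\sigma^+),\qquad f'=\alpha^P_{\pi_z}\big(P(\sigma'^+)\big).$$
The induction hypothesis and the triangle inequality give
$$|f-f'|\le\rho(\sigma^+,\sigma'^+)+\eta+\frac{\gamma\eta}{1-\gamma}=\rho(\sigma^+,\sigma'^+)+\frac{\eta}{1-\gamma}.$$
Next, $p-p'=(T_\phi-T_{\phi'})O_\psi+T_{\phi'}(O_\psi-O_{\psi'})$. Taking absolute values and summing over $z$, then $s'$, gives $\|p-p'\|_1\le\mathbb E\,u_i(\sigma,\sigma')$.

The immediate rewards in (1) cancel, and $\gamma|f|\le\gamma\|R\|_\infty/(1-\gamma)=(1-\gamma)L$. Thus
$$\begin{aligned}
|\alpha_\pi(\sigma)-\alpha^P_\pi(\sigma')|
&=\gamma\,\Big|\sum_{s',z}(p-p')f+\mathbb E(f-f')\Big|\\
&\le\mathbb E\Big[(1-\gamma)L\,u_i(\sigma,\sigma')+\gamma\,\rho(\sigma^+,\sigma'^+)\Big]+\frac{\gamma\eta}{1-\gamma}.
\end{aligned}$$
By Lemma A.1, the bracket is at most $\rho(\sigma,\sigma')$ for every outcome. □

**Proof of Theorem 4.1.** Apply Lemma A.2 with $P$ the identity and $\eta=0$, and then use (2). □

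**Lemma A.3.** *For every $\sigma\in S'$, $\ \rho(\sigma,\mathcal P_\epsilon(\sigma))\le\frac e4\,d(\sigma,\mathcal P_\epsilon(\sigma))<\epsilon$.*

*Proof.* Let $x$ be a row of $\sigma$ with $k$ entries, and let $n=\lfloor N_k\rfloor$. Since $n>N_k-1$ and $n\ge1$,
$$\frac kn<\epsilon',\qquad\frac c{n+2}<\epsilon',\qquad\frac c{n+1}<\frac32\epsilon'.\tag{3}$$
If $|x|\le n$, keep the row. Otherwise, round each entry of $n\bar x$ up or down to obtain a row $y$ of total $n$. This is possible because the floors sum to at most $n$ and the ceilings to at least $n$. As $x$ is integral and $n\bar x\le x$, we have $y\le x$ entrywise. Therefore
$$u(x,y)\le\frac kn<\epsilon',\qquad c\,w(x,y)=\frac{c\,(|x|-n)}{(|x|+1)(n+1)}<\frac32\epsilon'.$$
Treating every row in this way gives a state of $\tilde S_\epsilon$ whose distance $d$ from $\sigma$ is less than $2L\cdot2\cdot\frac52\epsilon'=\frac54\epsilon$. The state $\mathcal P_\epsilon(\sigma)$ is at least as close. The claim follows from (2) and $5e<16$. □

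**Proof of Theorem 4.2.** Take $\sigma'=\mathcal P_\epsilon(\sigma)$, and combine Theorem 4.1 with Lemma A.3. □

**Proof of Theorem 4.3.** By Lemma A.3, we may apply Lemma A.2 with $P=\mathcal P_\epsilon$, $\eta=\epsilon$ and $\sigma'=\mathcal P_\epsilon(\sigma)$. The error is less than $\epsilon+\frac{\gamma\epsilon}{1-\gamma}=\frac{\epsilon}{1-\gamma}$. □

*Remark.* The proof of Theorem 4.2 in [1] rounds every entry of $N\bar x$ down and asserts that $u(x,y)\le k/(N-k)$. This can fail: $x=(97,1,1,1)$ and $N=99$ give $y=(96,0,0,0)$ and $u(x,y)=0.06>4/95$. Rounding so that the total is exactly $n$ avoids the difficulty, and the theorem holds as stated.

**Proof of Theorem 4.4.** The first rewards agree, so the error is always at most $2\gamma\|R\|_\infty/(1-\gamma)<2L$. If $\epsilon'>\frac14$, this is below $\epsilon$. So assume $\epsilon'\le\frac14$.

Let $\tau$ be a successor of a state in $\tilde S_\epsilon$. Undo the last increment in each row of $\tau$ that exceeds its cap. This gives a state of $\tilde S_\epsilon$. Each altered row $x=y+\delta$ is replaced by $y$, where $|y|=n=\lfloor N_k\rfloor$ and $\bar x-\bar y=(\delta-\bar y)/(n+1)$. By (3),
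$$u(x,y)+c\,w(x,y)\le\frac1{n+1}\left(2+\frac c{n+2}\right)<\frac{3\epsilon'}{2c}\cdot\frac94=\frac{27\epsilon'}{8c}.$$
Hence $d(\tau,\mathcal P_\epsilon(\tau))\le4L\cdot\frac{27\epsilon'}{8c}=\frac{27\epsilon}{16c}$. By (2), Lemma A.2 applies with $\eta=\frac e4\cdot\frac{27\epsilon}{16c}$. Since $\frac{\gamma}{1-\gamma}\le\frac e4c$,
$$\frac{\gamma\eta}{1-\gamma}\le\Big(\frac e4\Big)^2\,\frac{27}{16}\,\epsilon<\epsilon.$$
Adding $\rho(\sigma,\mathcal P_\epsilon(\sigma))<\epsilon$ from Lemma A.3 gives the result. □
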